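# The oracle complexity of split feasibility problems with monotone and paramonotone equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations of a monotone operator are needed to find an approximate equilibrium of nearly minimal fee. The strategy set is bounded and of unrestricted dimension. The fee is convex and Lipschitz, with known optimal value. The operator is $\nu$-Hölder (bounded if $\nu=0$) and has a modulus of paramonotonicity $\omega$ with $\omega(t)t^{-\nu/(1+\nu)}$ nonincreasing. For normalized data and small tolerances, a dual gap $\varepsilon$ and an excess fee $\delta$ cost
$$\Theta\Big(\big(\varepsilon\max\{\delta,\varepsilon/\omega(\varepsilon)\}\big)^{-2/(1+\nu)}\Big)$$
evaluations. For $\delta\le\varepsilon$ this is $\varepsilon^{-4}$ for bounded, $\varepsilon^{-2}$ for Lipschitz and $\varepsilon^{-3/2}$ for cocoercive operators. A deterministic projection algorithm attains the bound, and no randomized algorithm does better. If the optimal fee is unknown and $\delta>0$, at most a factor $O(\log(2/\delta))$ is lost. We apply the algorithm to a model of electricity production.

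## 1 Introduction and the Problem Statement

Throughout, $K$ is a nonempty bounded closed convex set in a real Hilbert space $H$, and $F:K\to H$ is monotone, that is,
$$d(x,y):=\langle F(x)-F(y),x-y\rangle\ge0\qquad\forall x,y\in K.$$
We write the equilibrium problem [2] for the bifunction $f(x,y)=\langle F(x),y-x\rangle$ in its dual form:
$$\text{Find } z\in K \text{ such that } \operatorname{Gap}(z):=\sup_{y\in K}\langle F(y),z-y\rangle\le0.\tag{EP}$$
Its solution set is denoted by $S$. If $F$ is continuous, then $z\in S$ exactly when $f(z,y)\ge0$ for all $y\in K$. The operator is *paramonotone* [5] if $d(x,y)=0$ implies $F(x)=F(y)$.

Yen, Muu and Huyen [15] studied a split feasibility problem [4] that couples an equilibrium problem with a convex program. Given a bounded linear operator $A$ and a convex function $g$, it reads
$$\text{Find } z\in S \text{ such that } Az \text{ minimizes } g.\tag{SEO}$$
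In their application, $S$ consists of the equilibria of an electricity market and $\varphi:=g\circ A$ is an environmental fee. Their algorithm extends the method of Santos and Scheimberg [14] and relies on paramonotonicity. They give no bound on the number of iterations.

Put $\varphi^*:=\min_S\varphi$. We call $x\in K$ an *$(\varepsilon,\delta)$-solution* if
$$\operatorname{Gap}(x)\le\varepsilon,\qquad\varphi(x)\le\varphi^*+\delta.$$
When (SEO) is solvable, $\varphi^*=\min g$ is known without evaluating $F$. When $\varphi^*$ is unknown, the task is called optimal equilibrium selection.

Problem (EP) alone can be solved with $O(\varepsilon^{-2})$ evaluations if $F$ is bounded, and with $O(\varepsilon^{-1})$ if $F$ is Lipschitz [9]. The known bounds for selection with $\delta=\varepsilon$ are the squares of these. Kaushik and Yousefian [7] obtained $O(\varepsilon^{-4})$ for bounded operators, Samadi and Yousefian [13] obtained $O(\varepsilon^{-2})$ for Lipschitz operators, and the stochastic method of [6] needs $O(\varepsilon^{-4})$ samples. When $F$ comes from a convex minimization problem, the squaring can be avoided up to logarithms [16]. It is therefore natural to ask whether it can be avoided for equilibria, and whether paramonotonicity helps.

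We answer both questions. For normalized data and $0\le\delta\le\varepsilon$, Theorems 1 and 2 give the following numbers of evaluations.

| Monotone operator | (EP) alone | (SEO) |
|---|---|---|
| bounded | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| $\nu$-Hölder | $O(\varepsilon^{-2/(1+\nu)})$ | $\Theta(\varepsilon^{-4/(1+\nu)})$ |
| Lipschitz | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |
| cocoercive | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3/2})$ |

The lower bounds hold for randomized algorithms, with $A$ of rank one and $F$ paramonotone. Thus the exponents of [7, 13] are optimal, and Theorem 3 shows the same for [6]. Paramonotonicity by itself does not help in the worst case. A *modulus* of paramonotonicity does, and we compute the gain up to an absolute constant. We know of no earlier matching lower bounds for these problems, and of no earlier bound below $O(\varepsilon^{-2})$ in the last row without further assumptions.

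The algorithm uses the extragradient method [8, 9], accuracy certificates in the sense of [10], and a bisection on the fee level as in [16]. Its new part is a tilted penalty, which allows an approximate equilibrium to be moved a distance $\varepsilon/\omega(\varepsilon)$ into the set of cheap points.

The lower bound hides a chain of directions by a random rotation. This technique is described in [3] and has its roots in [11]. It was recently applied to single variational inequalities in [12, 17]. The new parts here are a bounded monotone chain built from a running minimum, and a coupling that turns a hidden perturbation of size $\varepsilon\delta$ into a gap of size $\varepsilon$.

Section 2 contains two lemmas. Section 3 presents the algorithm, the lower bounds and the electricity model.

## 2 Preliminaries

We write $P_Z$ for the metric projection onto $Z$ and $t_+=\max\{t,0\}$. The first lemma is a standard estimate for the extragradient method (cf. [9]).

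**Lemma 1** *Let $Z$ be a nonempty closed convex set of diameter at most $\sqrt2$ in a Hilbert space. Let $\nu\in[0,1]$, $e\ge0$, and suppose that $\|G(z)-G(z')\|\le\|z-z'\|^\nu+e$ on $Z$. Given $N\ge1$, put $r=N^{-1/2}$, $\Lambda=r^{\nu-1}+e/r$ and $\gamma=1/(2\Lambda)$. Starting from $z_1\in Z$, let*
$$y_k=P_Z(z_k-\gamma G(z_k)),\qquad z_{k+1}=P_Z(z_k-\gamma G(y_k)).$$
*Then, for every $z\in Z$,*
$$\frac1N\sum_{k=1}^N\langle G(y_k),y_k-z\rangle\le\frac52\Big(N^{-(1+\nu)/2}+eN^{-1/2}\Big).$$

*Proof* The variational inequalities of the two projections and Young's inequality give
$$\begin{aligned}
2\gamma\langle G(y_k),z_{k+1}-z\rangle&\le\|z_k-z\|^2-\|z_{k+1}-z\|^2-\|z_k-z_{k+1}\|^2,\\
2\gamma\langle G(z_k),y_k-z_{k+1}\rangle&\le\|z_k-z_{k+1}\|^2-\|z_k-y_k\|^2-\|y_k-z_{k+1}\|^2,\\
2\gamma\langle G(y_k)-G(z_k),y_k-z_{k+1}\rangle&\le\gamma^2\|G(y_k)-G(z_k)\|^2+\|y_k-z_{k+1}\|^2.
\end{aligned}$$
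Let $t=\|y_k-z_k\|$. Since $t^\nu\le r^{\nu-1}(t+r)$, we have $\|G(y_k)-G(z_k)\|\le\Lambda(t+r)$. Hence $\gamma^2\|G(y_k)-G(z_k)\|^2-t^2\le r^2/2$. Adding the three inequalities and summing over $k$ gives
$$2\gamma\sum_k\langle G(y_k),y_k-z\rangle\le2+\tfrac12 .$$
Divide by $2\gamma N$. ∎

The second lemma supplies the chain for the lower bound. For $v\in\mathbb R^n$, define
$$m=\big(-\min_jv_j\big)_+,\quad q_0=1,\quad q_j=\min\{q_{j-1},v_j+m\},\quad p_j=q_{j-1}-q_j,\quad\chi=q_n.\tag{1}$$
Here and below, $\Delta$ denotes the difference of the values of a quantity at two points.

**Lemma 2** *The vector $(p_1,\dots,p_n,\chi)$ is nonnegative and has sum one. If some $v_j<0$, then $\chi=0$. If $p_j>0$, then $v_j<1$. Moreover, with $X^2=\|\Delta p\|^2+(\Delta\chi)^2$,*
$$-\langle\Delta p,\Delta v\rangle\ge\tfrac12X^2,\qquad X\le2\min\{1,\|\Delta v\|\}.\tag{2}$$

*Proof* The first three statements follow from $1=q_0\ge\dots\ge q_n\ge0$ and (1). Put $s_j=v_j+m-q_j\ge0$. Then $p_js_j=0$ and $m\chi=0$, so $\langle\Delta p,\Delta s\rangle\le0$ and $\Delta m\,\Delta\chi\le0$. Since $\sum_j\Delta p_j=-\Delta\chi$,
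$$-\langle\Delta p,\Delta v\rangle=-\langle\Delta p,\Delta s\rangle-\Delta m\,\Delta\chi+\sum_{j=1}^n(\Delta q_j-\Delta q_{j-1})\Delta q_j.$$
As $\Delta q_0=0$, the last sum equals $X^2/2$. This proves the first inequality, and the Cauchy–Schwarz inequality then gives $X\le2\|\Delta v\|$. Finally, two probability vectors are at distance at most $\sqrt2$. ∎

## 3 The Algorithm and its Complexity

Fix $\nu\in[0,1]$. We call a nondecreasing function $\omega:[0,1]\to[0,1]$ *admissible* if $\omega(1)=1$ and $\omega(t)t^{-\nu/(1+\nu)}$ is nonincreasing on $(0,1]$.

**Assumptions**

- **(A1)** The diameter of $K$ is at most one, $F$ is monotone, $S\ne\emptyset$, and $\|F(x)-F(y)\|\le\|x-y\|^\nu$ on $K$.
- **(A2)** $\|F(x)-F(y)\|\le\omega(d(x,y))$ on $K$, where $\omega$ is admissible.
- **(A3)** The fee $\varphi:H\to\mathbb R$ is convex and $1$-Lipschitz.

For $\omega\equiv1$, Assumption (A2) follows from (A1). For $\omega(0)=0$, it is a quantitative form of paramonotonicity. For $\nu=1$ and $\omega(t)=\sqrt t$, it is cocoercivity. The exponent $\nu/(1+\nu)$ is the natural limit, since (A2) with $\omega(t)=t^{\nu/(1+\nu)}$ already implies the Hölder condition in (A1).

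An algorithm knows $K,\varphi,\nu,\omega$ and learns about $F$ by evaluating it at points of $K$. Only these evaluations are counted. For $0<\varepsilon\le1$ and $0\le\delta\le1$, put
$$\kappa=\omega(\varepsilon),\qquad\rho=\varepsilon/\kappa,\qquad\sigma=\max\{\delta,\rho\},\qquad T=(\varepsilon\sigma)^{-2/(1+\nu)}.$$
Admissibility gives
$$\omega(s)\ge s^{\nu/(1+\nu)}\ge\sqrt s,\qquad\omega(t^2s)\ge t\,\omega(s)\qquad(0<s\le1,\ 0\le t\le1).\tag{3}$$
In particular, $\varepsilon\le\rho\le\sqrt\varepsilon$. Since $\omega(t)/t$ is nonincreasing, (A2) also gives
$$\|F(x)-F(y)\|\le\kappa+d(x,y)/\rho.\tag{4}$$

### 3.1 Algorithm

We first describe a subroutine $\mathrm{EG}(Q,h,P)$. Its inputs are:

- a nonempty closed convex set $Q\subseteq K$;
- a continuous convex function $h$ on $H\times H$, any two of whose subgradients are at distance at most $2\varepsilon$;
- an accuracy $P\in[\varepsilon^2/12,1]$.

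With $h'$ a selection of subgradients, run the method of Lemma 1 for
$$Z=K\times Q,\quad G(x,x')=(F(x),0)+h'(x,x'),\quad e=2\varepsilon,\quad N=\big\lceil(1200/P)^{2/(1+\nu)}\big\rceil.$$
Write $y_k=(x_k,x_k')$. The outputs are the averages $\bar x$, $\bar x'$ and $\bar F$ of $x_k$, $x_k'$ and $F(x_k)$. The subroutine evaluates $F$ at $2N$ points.

Define
$$R(y)=\frac1N\sum_{k=1}^N\langle F(x_k),x_k-y\rangle,\qquad R^*=\sup_{y\in K}R(y)<\infty.$$
We have $N\ge(5/P)^{2/(1+\nu)}$ and $N\ge1200/P\ge(5e/P)^2$. Hence Lemma 1 and the convexity of $h$ yield
$$R(y)+h(\bar x,\bar x')-h(y,y')\le P\qquad\forall y\in K,\ y'\in Q.\tag{5}$$

**Algorithm 3.1**

*Step 1.* If $\delta\ge\rho$, run $\mathrm{EG}(K,h,\varepsilon\delta)$ with $h(x,x')=\varepsilon\varphi(x)$, return $\bar x$ and stop.

*Step 2.* Run $\mathrm{EG}(K,0,\varepsilon)$ and set $c=\bar F$.

*Step 3.* For $t\ge t_0:=\min_K\varphi$, define the *trial at level $t$* as follows. Run $\mathrm{EG}(Q_t,h,\rho\varepsilon/12)$ with
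$$Q_t=\{x\in K:\varphi(x)\le t\},\qquad h(x,x')=\frac\rho{12}\langle c,x'-x\rangle+\frac\varepsilon2\|x'-x\|.$$
The trial *accepts* the point $\bar x'$ if
$$\|\bar x'-\bar x\|\le\rho\quad\text{and}\quad\langle\bar F,\bar x'-\bar x\rangle\le\varepsilon.$$

*Step 4.* If $\varphi^*$ is known, return the point of the trial at level $\varphi^*$.

Otherwise, assuming $\delta>0$, set $[t^-,t^+]=[t_0,t_0+1]$ and run the trial at $t^+$. While $t^+-t^->\delta$, run the trial at the midpoint. Move $t^+$ to the midpoint if this trial accepts, and move $t^-$ there if it does not. Return the point accepted at the final level $t^+$.

**Remark 1** Step 1 is the familiar regularization by the fee, as in [7, 13]. Steps 2–4 use $\varphi$ only through its sublevel sets. Thus, for (SEO) with $\delta=0$, the function $g$ may be any proper lower semicontinuous convex function.

**Theorem 1** *Assume (A1)–(A3), $0<\varepsilon\le1$ and $0\le\delta\le1$. There is an absolute constant $C$ such that Algorithm 3.1 returns a $(3\varepsilon,\delta)$-solution after at most*

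1. *$CT$ evaluations, if $\varphi^*$ is known or $\delta\ge\rho$;*
2. *$CT\log(2/\delta)$ evaluations, if $\varphi^*$ is unknown and $0<\delta<\rho$.*

*With $\varepsilon/3$ in place of $\varepsilon$, it returns an $(\varepsilon,\delta)$-solution within the same bounds, for a larger $C$.*

The proof uses the following properties of every run of the subroutine.

**Lemma 3**

1. *$\operatorname{Gap}(\bar x)\le R^*$ and $R(\bar x)\ge0$.*
2. *If $x'\in K$ and $\|x'-\bar x\|\le\rho$, then $\operatorname{Gap}(x')\le R^*+\langle\bar F,x'-\bar x\rangle+\varepsilon$.*
3. *If $z\in S$, then $R(z)\ge0$ and $\frac1N\sum_k\|F(x_k)-F(z)\|\le\kappa+R(z)/\rho$.*

*Proof* For $y\in K$, put $\bar d(y)=\frac1N\sum_kd(x_k,y)\ge0$. By the definitions and (4),
$$\langle F(y),\bar x-y\rangle=R(y)-\bar d(y),\qquad\frac1N\sum_k\|F(x_k)-F(y)\|\le\kappa+\frac{\bar d(y)}\rho.\tag{6}$$
The identity gives the first part of (i), and with $y=\bar x$ it gives the second. For (ii), we use $\kappa\rho=\varepsilon$:
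$$\begin{aligned}\langle F(y),x'-y\rangle&=R(y)-\bar d(y)+\langle\bar F,x'-\bar x\rangle+\langle F(y)-\bar F,x'-\bar x\rangle\\&\le R(y)+\langle\bar F,x'-\bar x\rangle+\varepsilon.\end{aligned}$$
In (iii), $R(z)\ge0$ by the definition of $S$. If $\nu=0$, then $\kappa=1$ and the second inequality follows from (A1). If $\nu>0$, then $F$ is continuous, so $\langle F(z),\bar x-z\rangle\ge0$. Hence $\bar d(z)\le R(z)$, and (6) applies. ∎

*Proof of Theorem 1.* Fix $z\in S$ with $\varphi(z)=\varphi^*$. It exists because $S$ is bounded, closed and convex.

**Claim 1:** *Step 1 returns a $(2\varepsilon,\delta)$-solution.*

Here (5) reads $R(y)+\varepsilon\varphi(\bar x)-\varepsilon\varphi(y)\le\varepsilon\delta$. By (A3), $R^*\le\varepsilon\delta+\varepsilon\le2\varepsilon$. Taking $y=z$ gives $\varphi(\bar x)\le\varphi^*+\delta$. Now use Lemma 3(i).

**Claim 2:** *Every trial satisfies $R^*\le\varepsilon$ and $\|\bar F-c\|\le4\kappa$.*

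The run in Step 2 has $R(z)\le\varepsilon$, so Lemma 3(iii) gives $\|c-F(z)\|\le2\kappa$. Now consider a trial, and put $V=\frac1N\sum_k\|F(x_k)-c\|$. By the same lemma, $R^*\ge0$ and
$$V\le3\kappa+R^*/\rho.$$
For $y\in K$ we have $\langle c,\bar x-y\rangle\le R(y)+V$. Taking $y'=\bar x'$ in (5), we obtain
$$R(y)\le\frac{\rho\varepsilon}{12}+\frac\rho{12}\langle c,\bar x-y\rangle+\frac\varepsilon2\le\frac{\rho\varepsilon}{12}+\frac\rho{12}\Big(R^*+3\kappa+\frac{R^*}\rho\Big)+\frac\varepsilon2.$$
Since $\rho\le1$, this yields $R^*\le\frac16R^*+\frac56\varepsilon$. Thus $R^*\le\varepsilon$ and $\|\bar F-c\|\le V\le4\kappa$.

**Claim 3:** *An accepted point has gap at most $3\varepsilon$, and every trial at a level $t\ge\varphi^*$ accepts.*

The first statement follows from Claim 2 and Lemma 3(ii). If $t\ge\varphi^*$, we may take $y=y'=z$ in (5). Since $R(z)\ge0$ and $h(z,z)=0$,
$$\langle c,\bar x'-\bar x\rangle+6\kappa\|\bar x'-\bar x\|\le\varepsilon.$$
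By Claim 2, it follows that
$$\langle\bar F,\bar x'-\bar x\rangle+2\kappa\|\bar x'-\bar x\|\le\varepsilon.$$
On the other hand, Lemma 3(i) and Claim 2 give
$$\langle\bar F,\bar x'-\bar x\rangle=R(\bar x)-R(\bar x')\ge-\varepsilon.$$
The last two inequalities imply both acceptance conditions.

**Claim 4:** *Step 4 is correct, and the stated bounds hold.*

For known $\varphi^*$, correctness follows from Claim 3. In the bisection, the first trial accepts because $\varphi^*\le t_0+1$. Claim 3 also preserves the inequality $t^-\le\varphi^*$. The returned point therefore has fee at most $t^+\le\varphi^*+\delta$.

Every call of the subroutine has $P\ge\varepsilon\sigma/12$ and so costs $O(T)$ evaluations. There are at most two calls in case (i), and at most $2+\lceil\log_2(1/\delta)\rceil$ in case (ii). Replacing $\varepsilon$ by $\varepsilon/3$ replaces $\rho$ by a number in $[\rho/3,\rho]$, which proves the last assertion. ∎

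**Remark 2** General bifunctions can be treated in the same way. Let $f$ be monotone with $f(x,x)=0$, and let each $f(x,\cdot)$ be convex and $1$-Lipschitz. Let $F(x)$ be a subgradient of $f(x,\cdot)$ at $x$, assume (A1), and take $\omega\equiv1$. Every equilibrium of $f$ lies in $S$, and
$$f(y,\bar x)\le-\frac1N\sum_kf(x_k,y)\le R(y).$$
Since now $\rho=\varepsilon$, the output $x$ of Algorithm 3.1 satisfies $\sup_{y\in K}f(y,x)\le2\varepsilon$.

### 3.2 Lower Bounds

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $\nu\in[0,1]$, let $\omega$ be admissible, and let $0<\varepsilon\le10^{-14}$ and $0\le\delta\le10^{-7}$. Then there are a Euclidean ball $K$, of dimension bounded by a polynomial in $1/\varepsilon$, and a linear functional $A$ such that the following holds for each of the fees $\varphi(x)=(Ax)_+$ and $\varphi(x)=Ax$.*

*For every randomized algorithm making at most $c_0T$ evaluations, there is a continuous paramonotone $F$, satisfying (A1)–(A3) with $\varphi^*=0$, on which the algorithm returns an $(\varepsilon,\delta)$-solution with probability at most $1/10$.*

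With $g(u)=u_+$ these are solvable instances of (SEO). Together, Theorems 1 and 2 prove the formula in the abstract. We have not tried to optimize the constants.

*Proof* We first construct the instances. Put
$$\eta=\varepsilon/\sigma,\qquad b=10^4\sigma,\qquad r=(2\eta b^2)^{1/(1+\nu)}.$$
Then $\sigma\le10^{-7}$, $b\le10^{-3}$ and $r^2\le r^{1+\nu}\le2\cdot10^{-6}$. Moreover,
$$\varepsilon\le\eta\le\kappa\le1,\qquad\eta b\le r^\nu,\tag{7}$$
where the last inequality follows from $(\eta b)^2\le r^{1+\nu}\le r^{2\nu}$. For a length $\ell\in[r,1/8]$, put
$$n=\lfloor1/(64\ell^2)\rfloor,\qquad\lambda=r^{1+\nu}/\ell\le r^\nu,\qquad\theta=\min\{\sigma,\ell/(2n+2)\}.$$
The present theorem uses $\ell=r$. Claims 1–4 below hold for every such $\ell$.

Let $K$ be the ball of radius $1/2$ about the origin in $\mathbb R^{D+1}$. Fix a unit vector $e_0$ and let $Ax=\langle e_0,x\rangle$. Let $e_1,\dots,e_{n+1}$ be an orthonormal frame in $e_0^\perp$. For a point $x$, put
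$$u=\langle e_0,x\rangle,\qquad w=\langle e_{n+1},x\rangle,\qquad v_j=\frac{\langle e_j,x\rangle}\ell-\frac{n+1-j}{n+1}\quad(1\le j\le n).$$
Define $p$ and $\chi$ by (1), set $a=(w+b\chi-\sigma)_+$, and let $F=F_0/144$, where
$$F_0(x)=-\lambda\sum_{j=1}^np_je_j+\eta a\,e_{n+1}+\big(\eta(u-b+b\chi-2a)+\varepsilon u\big)e_0.\tag{8}$$

The idea is as follows. Until the whole chain $e_1,\dots,e_n$ has been found, $\chi=a=0$, and the equilibrium appears to have $u\approx b$. Its true value is $u=0$. Insisting on a small $u$ leaves a force of size $\eta b$. The hidden variable $a$ nearly cancels the growth of $d$ along $e_0+e_{n+1}$, so this force produces a gap of order $\eta b$.

**Claim 1:** *$F$ is continuous and paramonotone, and satisfies the inequalities in (A1) and (A2).*

Continuity is clear. Take two points of $K$, let $X$ be as in Lemma 2, and put $Y^2=(\Delta u)^2+(\Delta a)^2$. Since $t\mapsto t_+$ is nondecreasing and $1$-Lipschitz, $\Delta a\,(\Delta w+b\Delta\chi)\ge(\Delta a)^2$. With (2) and $\eta b^2=r^{1+\nu}/2$, this gives
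$$\begin{aligned}
\langle\Delta F_0,\Delta x\rangle&\ge\tfrac12r^{1+\nu}X^2+\eta(\Delta u-\Delta a)^2+\eta b\,\Delta\chi\,(\Delta u-\Delta a)+\varepsilon(\Delta u)^2\\
&\ge\tfrac14r^{1+\nu}X^2+\tfrac12\eta(\Delta u-\Delta a)^2+\varepsilon(\Delta u)^2.
\end{aligned}$$
Now $\eta\ge\varepsilon$, and $\frac12(s-t)^2+s^2\ge\frac14(s^2+t^2)$ for all real $s,t$. Therefore
$$d=\langle\Delta F,\Delta x\rangle\ge r^{1+\nu}(X/24)^2+\varepsilon(Y/24)^2.\tag{9}$$
From (7) and (8),
$$\|\Delta F_0\|\le\lambda\|\Delta p\|+\eta b|\Delta\chi|+3\eta|\Delta a|+2\eta|\Delta u|\le2r^\nu X+4\eta Y.\tag{10}$$
Hence $F$ is monotone, and $d=0$ implies $\Delta F=0$.

By (2), $X\le2\min\{1,\|\Delta x\|/r\}\le2(\|\Delta x\|/r)^\nu$. Also $Y\le\|\Delta x\|+b|\Delta\chi|\le2$, so $\eta Y\le\|\Delta x\|+r^\nu X$. Thus
$$\|\Delta F_0\|\le6r^\nu X+4\|\Delta x\|\le16\|\Delta x\|^\nu,$$
which gives the Hölder condition. Finally, (3), (9) and (10) yield
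$$\omega(d)\ge\tfrac1{24}\max\{r^\nu X,\kappa Y\}\ge\|\Delta F\|.$$

**Claim 2:** *$S\neq\emptyset$, and $Az=0$ for every $z\in S$.*

Let $z^*=2\ell\sum_{j=1}^ne_j-be_{n+1}$. Then $\|z^*\|\le\frac14+b\le\frac12$. At $z^*$ all $v_j\ge1$, so $p=0$ and $\chi=1$. Also $a=u=0$. Thus $F(z^*)=0$ and $z^*\in S$. Any $z\in S$ satisfies $d(z,z^*)=\langle F(z),z-z^*\rangle\le0$, and (9) gives $Az=0$. In particular, $\varphi^*=0$ for both fees.

For $1\le k\le n$, define the open set
$$U_k=\{x:\ |\langle e_j,x\rangle|<\theta\ \text{ for } k\le j\le n+1\}.$$

**Claim 3:** *No point of $K\cap U_n$ is an $(\varepsilon,\delta)$-solution.*

Let $x\in K\cap U_n$ have fee at most $\delta$. Then $u\le\sigma$ and $w\ge-\sigma$. Let $\Pi$ be the orthogonal projection onto $\{e_0,e_{n+1}\}^\perp$, let $s=1/8$, and set
$$y=\tfrac12\Pi x+s(e_0+e_{n+1})\in K.$$
At $y$ we have $v_n<0$, so $\chi=0$ and $a=s-\sigma$. We estimate the three terms of $\langle F_0(y),x-y\rangle$ given by (8).

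For $1\le j\le n$ we have $\langle e_j,x-y\rangle=\langle e_j,y\rangle$. By Lemma 2, this is less than $2\ell$ whenever $p_j(y)>0$. The first term is therefore at least $-2\lambda\ell=-4\eta b^2$.

The second term is $\eta(s-\sigma)(w-s)\ge-\eta(s-\sigma)(s+\sigma)$. Since $\varepsilon=\eta\sigma$, the third is
$$\eta(s+b-2\sigma-\sigma s)(s-u)\ge\eta(s+b-3\sigma)(s-\sigma).$$
Adding the three terms gives
$$\langle F_0(y),x-y\rangle\ge\eta(s-\sigma)(b-4\sigma)-4\eta b^2\ge\eta b/10=1000\,\varepsilon.$$
Hence $\operatorname{Gap}(x)>\varepsilon$.

**Claim 4:** *On $U_k$ we have $\chi=a=0$, and $F$ agrees with a map $F^k$ that does not depend on $e_{k+1},\dots,e_{n+1}$.*

Let $x\in U_k$. Since $2\theta/\ell\le1/(n+1)$, we have $v_k<0$ and $v_k<v_j$ for $k<j\le n$. Thus $m=-\min_{j\le k}v_j$ and $q_k=0$. Consequently $p_j=0$ for $j>k$, $\chi=0$, and $a=(w-\sigma)_+=0$. We may therefore take
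$$144\,F^k(x)=-\lambda\sum_{j=1}^kp^k_je_j+\big(\eta(u-b)+\varepsilon u\big)e_0,$$
where $p^k$ is obtained by applying (1) to $(v_1,\dots,v_k)$.

**Claim 5:** *If $D\ge n+10n(n+1)/\theta^2$, every algorithm making fewer than $n$ evaluations succeeds with probability at most $1/10$ for some frame.*

Choose the frame uniformly at random, independently of the random seed of the algorithm. We may assume that there are exactly $n-1$ queries $x_1,\dots,x_{n-1}$, and we call the output $x_n$. Consider the simulated run in which the $k$-th query is answered by $F^k(x_k)$. On histories where the algorithm is undefined, let it choose the origin.

In this run, $x_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $D-n$. Hence $\mathbb E\langle e_j,x_k\rangle^2\le1/(D-n)$. By Chebyshev's inequality and a union bound,
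$$\Pr\{x_k\notin U_k\text{ for some }k\le n\}\le\frac{n(n+1)}{\theta^2(D-n)}\le\frac1{10}.$$
Outside this event, Claim 4 and induction show that the simulated run is the true run, and Claim 3 shows that it fails. Averaging over the frame proves the claim.

To finish, take $\ell=r$. Then
$$n\ge\frac1{128r^2}=\frac1{128}\big(2\cdot10^8\,\varepsilon\sigma\big)^{-2/(1+\nu)}>c_0T$$
for an absolute constant $c_0>0$. Since $r\ge\varepsilon^2$ and $\sigma\ge\varepsilon$, the required dimension is polynomial in $1/\varepsilon$. ∎

**Remark 3** An evaluation of $F(x)$ reveals the whole function $f(x,\cdot)$. Theorem 2 therefore covers the algorithm of [15], as well as methods that solve convex subproblems involving $f(x,\cdot)$ exactly. Since the sets $U_k$ are open, derivatives of $F$ at the queried points would not help. The bound also holds for the criterion $\inf_yf(x,y)\ge-\varepsilon$, which implies $\operatorname{Gap}(x)\le\varepsilon$.

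**Remark 4** Two-person zero-sum games are exempt from this loss. Let $K=K_1\times K_2$ and $F=(\nabla_1L,-\nabla_2L)$, with $L$ differentiable and convex–concave, and assume (A1). The function
$$\Phi(x,y)=L(x^1,y^2)-L(y^1,x^2)$$
is convex–concave and satisfies $\Phi(x,y)\ge\langle F(y),x-y\rangle$. Also $\Phi(z,\cdot)\le0$ for every saddle point $z$. The saddle operator of $\Phi$ costs two evaluations of $F$. Applying Lemma 1 to half of it on $Q_{\varphi^*}\times K$ gives an $(\varepsilon,0)$-solution with $O(\varepsilon^{-2/(1+\nu)})$ evaluations. Thus the split problem is strictly harder for general monotone operators than for saddle operators.

The same construction applies to sampled operators, by means of a Bernoulli mask of the kind used in [1]. A *stochastic oracle with noise level $\Sigma$* uses fresh randomness at each call and returns an unbiased estimate of $F(x)$ with variance at most $\Sigma^2$.

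**Theorem 3** *Let $\nu,\omega,\varepsilon,\delta$ be as in Theorem 2, and let $\Sigma>0$. There is an absolute constant $c_1>0$ such that the following holds in sufficiently high dimension, for either fee of Theorem 2. For every algorithm making at most $c_1\Sigma^2(\varepsilon\sigma)^{-2}$ calls, there are an instance satisfying (A1)–(A3) with $\varphi^*=0$ and a stochastic oracle with noise level $\Sigma$ on which the algorithm succeeds with probability at most $1/5$.*

In particular, for fixed $\Sigma$ and $\delta=\varepsilon$, order $\varepsilon^{-4}$ samples are needed even for Lipschitz monotone operators.

*Proof* Use (8) with $\ell=1/8$, so that $n=1$ and $\lambda=16\cdot10^8\varepsilon\sigma$. Let $\xi$ be a Bernoulli variable with mean $\pi=\min\{1,\lambda^2/\Sigma^2\}$. The oracle returns
$$F(x)+(1-\xi/\pi)\,\lambda p_1(x)e_1/144.$$
It is unbiased, and its variance is at most $\lambda^2(1-\pi)/\pi\le\Sigma^2$. If $\xi=0$ and $x\in U_1$, Claim 4 shows that the answer is $(\eta(u-b)+\varepsilon u)e_0/144$, which does not depend on the frame.

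Suppose that the algorithm makes $N\le\Sigma^2/(10\lambda^2)$ calls. With probability at least $9/10$, every $\xi$ vanishes. Consider the simulated run that always receives the frame-independent answer. For a random frame and large $D$, its queries and output all lie in $U_1$ with probability at least $9/10$, as in Claim 5. When both events occur, the two runs coincide and Claim 3 applies. Averaging over the frame completes the proof. ∎

### 3.3 A Practical Model

We return to the electricity market of [15]. There are $n\ge2$ companies, and company $i$ owns a nonempty set $I_i$ of generating units. Unit $j$ produces $x_j$ at a convex cost $c_j(x_j)$. Put $X_i=\sum_{j\in I_i}x_j$ and $s=\sum_iX_i$. Company $i$ sells at the price $\alpha-\beta_is$, where $\beta_i>0$.

Let $K$ be the product of the companies' compact convex strategy sets. For differentiable costs, the Nash equilibria are the solutions of (EP) with
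$$F_j(x)=c_j'(x_j)-\alpha+\beta_i(s+X_i)\qquad(j\in I_i).$$
Equilibria need not be unique, for example when a company owns two units with the same constant marginal cost. Such units may pollute differently, so the choice of equilibrium affects the fee.

**Proposition 1** *Put $\Gamma=\big(\sum_i\beta_i\big)^{1/2}\big(\sum_i\beta_i^{-1}\big)^{1/2}$. If $\Gamma<n+2$ and every $c_j'$ is Lipschitz, then $F$ is cocoercive. If $\Gamma>n+2$, the costs are linear and $K$ has nonempty interior, then $F$ is not monotone.*

*Proof* Write $X=Ex$, where $E$ is onto, and $M=\operatorname{diag}(\beta)(I+\mathbf 1\mathbf 1^{\top})$. Then
$$F(x)=(c_j'(x_j))_j-\alpha\mathbf 1+E^{\top}MEx.$$
With $\zeta_i=\beta_i^{1/2}X_i$, $a_i=\beta_i^{1/2}$ and $a_i'=\beta_i^{-1/2}$, we have
$$\langle MX,X\rangle=\|\zeta\|^2+\langle a,\zeta\rangle\langle a',\zeta\rangle.$$
The smallest eigenvalue of this quadratic form in $\zeta$ is
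$$1+\tfrac12\big(\langle a,a'\rangle-\|a\|\|a'\|\big)=\tfrac12(n+2-\Gamma).$$
If it is negative, the second assertion follows. If it is positive, then $\langle MX,X\rangle\ge\mu\|X\|^2$ for some $\mu>0$, so $E^{\top}ME$ is cocoercive. Each $c_j'$ is nondecreasing and Lipschitz, hence cocoercive, and sums of cocoercive operators are cocoercive. ∎

In the first case, suppose that $\|F(x)-F(y)\|^2\le L\,d(x,y)$, that $K$ has diameter $D$, and that the fee $g\circ A$ is convex and $G$-Lipschitz. After rescaling, Theorem 1 applies with $\nu=1$ and $\omega(t)=\sqrt t$. It gives a production plan with gap at most $\varepsilon LD^2$, whose fee exceeds that of the cheapest equilibrium by at most $\varepsilon GD$. This takes $O(\varepsilon^{-3/2}\log(2/\varepsilon))$ evaluations of the marginal profits, and the cheapest equilibrium need not minimize the fee over all of $K$. Our lower bounds concern the full class (A1)–(A3), and we do not claim them for this particular model.

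**Conclusion.** Under (A1)–(A3) and for small tolerances, we have determined the dimension-free oracle complexity of (SEO) up to an absolute constant. Without a modulus of paramonotonicity, asking for the fee to the same accuracy as the gap squares the classical bound for finding an equilibrium. A modulus $\omega$ multiplies this cost by $\omega(\varepsilon)^{2/(1+\nu)}$. The same bounds hold when the optimal fee is unknown, except that for $0<\delta<\varepsilon/\omega(\varepsilon)$ a logarithmic factor remains between them.

## References

1. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. 199, 165–214 (2023)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
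4. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994)
5. Iusem, A.N.: On some properties of paramonotone operators. J. Convex Anal. 5, 269–278 (1998)
6. Jalilzadeh, A., Yousefian, F., Ebrahimi, M.: Stochastic approximation for estimating the price of stability in stochastic Nash games. ACM Trans. Model. Comput. Simul. 34 (2024)
7. Kaushik, H.D., Yousefian, F.: A method with convergence rates for optimization problems with variational inequality constraints. SIAM J. Optim. 31, 2171–2198 (2021)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747–756 (1976)
9. Nemirovski, A.: Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229–251 (2004)
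10. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Novoselov, K., Dorn, Y., Dvinskikh, D., Gasnikov, A.: Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641 (2026)
13. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. 35 (2025)
14. Santos, P., Scheimberg, S.: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. 30, 91–107 (2011)
15. Yen, L.H., Muu, L.D., Huyen, N.T.T.: An algorithm for a class of split feasibility problems: application to a model in electricity production. Math. Methods Oper. Res. 84, 549–565 (2016)
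16. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. Advances in Neural Information Processing Systems 37 (2024)
17. Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)
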